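# Large-Margin Classes Are Universal for Representations in NIP Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression schemes for many geometric concept classes come from representing the class by a formula in an NIP structure. We show that the problem of which classes have such a representation occurs, in full generality, among classes that are very easy to learn. To every class $\mathcal P$ of total or partial concepts we associate a countable class $\mathcal P^*$ of total concepts, with margin $1/8$, in which any two concepts share at most one point. Every formula of an NIP structure that represents $\mathcal P^*$ also represents $\mathcal P$. Conversely, if $\mathcal P$ is representable in a structure that defines an infinite field, then so is $\mathcal P^*$.

It follows that some total class of margin $1/8$ is representable in no NIP structure. This excludes half-spaces of any fixed dimension, formulas over algebraically closed fields of any characteristic, and sigmoidal networks of any fixed architecture. It also follows that some class of margin $1/8$, given by points and pairwise non-collinear segments in the plane, is representable in no stable structure. The proofs are combinatorial.

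**Keywords:** NIP Structures, Margin, Sign-Rank, Partial Concept Classes, Compression Schemes.

## 1. Introduction

A concept class $(X,\mathcal C)$ is a set $X$ of points together with a family $\mathcal C$ of subsets of $X$. A standard way to understand a class is to *represent* it. One encodes points and concepts by tuples of fixed length, so that membership is decided by a fixed rule, such as the sign of an inner product or the output of a neural network. The class then inherits the VC-dimension bound and the compression schemes of the rule.

A second way is to allow vectors of unbounded dimension, and to ask that every concept be cut out by a half-space with a large margin. Linial et al. (2007) asked whether a class with a large margin can always be represented by half-spaces of bounded dimension. Behind this lies a broader question: must a class with a large margin have a tame finite-dimensional description of *some* kind?

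### 1.1. The View from Model Theory

Model theory gives a very generous meaning to the word "tame". A structure is NIP if all its formulas define classes of finite VC-dimension. Examples include algebraically closed fields, the $p$-adic fields, and the real field with exponentiation and restricted analytic functions.

Chernikov and Simon (2012) proved that classes definable in NIP structures have definable compression schemes, and Livni and Simon (2013) gave a constructive proof. The latter paper closes by proposing representations in NIP structures as a general route to compression. It raises the possibility that all maximal classes have such representations, and notes that a representation may force the VC-dimension to grow.

### 1.2. Our Main Result

Call a class *linear* if any two distinct concepts share at most one point. A linear class has VC-dimension at most 2, and its samples compress to at most two points.

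For every class $\mathcal P$, even one with partial concepts or infinite VC-dimension, we construct a total linear class $\mathcal P^*$ of margin $1/8$. Theorem 10 states that a formula of an NIP structure cannot represent $\mathcal P^*$ without representing $\mathcal P$. In the other direction, any representation of $\mathcal P$ becomes one of $\mathcal P^*$ after adding a single point–line incidence test over an infinite field.

Thus, for NIP structures that define an infinite field, every question of representability is equivalent to a question about a linear class of margin $1/8$. Three choices of $\mathcal P$ give total linear classes of margin $1/8$ with the following properties.

1. The first is representable in no NIP structure (Corollary 16). In particular, it answers the question of Linial et al. in the negative.
2. The second is representable in the real field, with sign-rank at most 6, but in no stable structure (Corollary 17).
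3. The third, for any given $D$, is representable in the complex field, but every formula of an NIP structure that represents it has VC-dimension at least $D$ (Corollary 18).

### 1.3. Related Work

Embeddings between classes were developed as a tool for compression by Ben-David and Litman (1998). Bounded compression schemes for all VC classes were eventually found by other means (Moran and Yehudayoff, 2016). Eshel and Kaplan (2019) and Bays et al. (2021) proved definable and honest versions, and Cai et al. (2026) obtained nearly quadratic size. These results do not say which classes are representable. Chase et al. (2024) found an obstruction to a different embedding strategy, whose targets are extremal classes. In model theory, representations of the kind we use belong to the theory of trace definability (see Walsberg, 2026).

Constant margin is equivalent to constant public-coin randomized communication cost (Linial and Shraibman, 2009). Describing the total problems of constant cost is a central goal in that area (see Göös et al., 2026). Göös et al. (2025) showed that $k$-Hamming distance, and everything obtained from it by reductions and compositions, has bounded sign-rank. They list the question of Linial et al. as open, with the finite-field rank problems of Sherstov and Storozhenko (2024) as the remaining candidates for a counterexample. All these problems are representable in algebraically closed fields, which are stable. Hence none of them can serve as the class in item 1 or item 2.

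More is known for *partial* classes. Hatami et al. (2023) proved that Gap Hamming Distance has unbounded sign-rank. Alon et al. (2021) asked whether half-spaces with margin can be extended to total classes of bounded Littlestone dimension or bounded VC-dimension. Blondal et al. (2025) ruled out the first, and Bourneuf et al. (2026) ruled out the second by Ramsey-theoretic methods. Our Lemma 12 is a relative form of the latter phenomenon. Ramsey's theorem was also used by Fang et al. (2024) to make communication problems homogeneous. These results show that one cannot, in general, fill in undefined labels and keep a large margin. We pass from partial to total classes in a different way.

Our counting tool, Lemma 8, is a weak form of the Array Shattering Lemma of Chernikov and Hempel (2024, Lemma 3.23). We include a short proof. It repeatedly applies the operation behind the alternating concept classes of Livni and Simon: quantify over concepts, and regard the result as a new concept class.

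### 1.4. Structure of the Paper

Section 2 defines representations and recalls the model theory we need. Section 3 collects the combinatorial tools. Theorem 10 is stated and proved in Section 4, and its consequences are derived in Section 5. Section 6 lists some open questions. Two auxiliary lemmas are proved in Appendix A.

## 2. NIP Structures and Representations

Let $M$ be a first-order structure and let $\phi(x;y)$ be a formula, where $x$ and $y$ are finite tuples of variables. Formulas may contain parameters. The VC-dimension of $\phi$ is that of the family of sets $\{a: M\models\phi(a;b)\}$, as $b$ ranges over $M^{|y|}$. We write $\phi^1=\phi$ and $\phi^0=\neg\phi$.

The structure $M$ is *NIP* if every formula has finite VC-dimension. A formula has the *order property* if for every $n$ there are $a_1,\dots,a_n$ and $b_1,\dots,b_n$ such that $\phi(a_i;b_j)$ holds exactly when $i\le j$. The structure is *stable* if no formula has the order property.

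The following standard facts are used only in the corollaries and examples; see Simon (2015) for background.

- Stable structures are NIP, and algebraically closed fields are stable.
- The real field is NIP, also with exponentiation and restricted analytic functions.
- The disjoint union of two NIP structures is NIP, and that of two stable structures is stable. Indeed, every formula of the union is a Boolean combination of formulas of the two parts.

**Definition 1 (Partial class, piece)** *A partial concept on $X$ is a function $p:X\to\{0,1,*\}$. Its domain is $\operatorname{dom}p=p^{-1}(\{0,1\})$. A partial class is a family of partial concepts on a common set. It is total if no concept takes the value $*$, in which case we identify concepts with sets. A piece of a class is obtained by restricting finitely many of its concepts to finitely many of its points.*

We treat finite classes as indexed families, so repetitions are allowed.

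**Definition 2 (Representation)** *A formula $\phi(x;y)$ of $M$ represents a finite partial class $Q$ on $V$ if there are tuples $a_v\in M^{|x|}$ for $v\in V$ and $b_p\in M^{|y|}$ for $p\in Q$ such that*
$$M\models\phi(a_v;b_p)^{p(v)}\qquad\text{whenever } v\in\operatorname{dom}p.$$
*It represents an arbitrary class if it represents every piece of that class. A class is representable in $M$ if some formula of $M$ represents it.*

The encodings need not be injective or definable, and they may change from piece to piece. Only the formula is fixed. This freedom makes our negative results stronger.

## 3. Preliminaries and Notations

We write $[n]=\{1,\dots,n\}$, and $\binom{[n]}m$ for the family of $m$-element subsets of $[n]$. Logarithms are to base 2. We use the Sauer–Shelah lemma in the following form: a class of VC-dimension at most $d$ labels a sequence of $m$ points in at most $(m+1)^d$ ways.

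### 3.1. Margin and Linear Classes

**Definition 3 (Margin, sign-rank)** *A total class $(X,\mathcal C)$ has margin $\gamma>0$ if there are unit vectors $h_x,h_C$ in a real Hilbert space such that $\langle h_x,h_C\rangle\ge\gamma$ when $x\in C$ and $\langle h_x,h_C\rangle\le-\gamma$ when $x\notin C$. Its sign-rank is the least $r$, possibly infinite, such that every piece admits vectors in $\mathbb R^r$ whose inner product is positive when $x\in C$ and negative when $x\notin C$.*

**Definition 4 (Linear class)** *A total class is linear if $|C\cap C'|\le1$ for all distinct concepts $C,C'$.*

A linear class shatters no three points, and its membership relation does not have the order property. To compress a sample, keep two distinct positive points, or all positive points if there are fewer. Two points are reconstructed as the unique concept containing them. A smaller set is reconstructed as itself.

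### 3.2. Homogeneous Sets and Alternating Vectors

Let $A=\{a_1<\dots<a_m\}$ and $B=\{b_1<\dots<b_m\}$ be subsets of $[n]$. The *order type* of $(A,B)$ records which positions $A$ and $B$ occupy in the increasing enumeration of $A\cup B$.

**Lemma 5** *For all $m$ and $e$ there is an $n$ with the following property. For every $F:\binom{[n]}m^2\to\{0,1\}^e$ there is a set $H\subseteq[n]$ of size $3m$ such that, for $A,B\subseteq H$, the value $F(A,B)$ depends only on the order type of $(A,B)$.*

**Proof** For $m\le j\le 2m$, color each $j$-element set $U$ by the list of values $F(A,B)$ with $A\cup B=U$, indexed by order type. The number of colors depends only on $m$ and $e$. Apply Ramsey's theorem for each $j$ in turn. ■

**Definition 6 (Alternating vector)** *For $A=\{a_1<\dots<a_m\}\subseteq[n]$, let*
$$u_A=\frac1{\sqrt m}\sum_{t=1}^m(-1)^t\,\mathbf e_{a_t}\in\mathbb R^n,$$
*where $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis.*

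These are unit vectors, and $\langle u_A,u_B\rangle$ depends only on the order type of $(A,B)$. For $T\subseteq[m-1]$ we single out two order types:
$$
\begin{aligned}
O^+(T)&:\quad a_1\le b_1<a_2\le b_2<\dots<a_m<b_m, &&\text{with } b_t=a_t \text{ exactly for } t\in T;\\
O^-(T)&:\quad a_1<b_1\le a_2<b_2\le\dots\le a_m<b_m, &&\text{with } b_t=a_{t+1} \text{ exactly for } t\in T.
\end{aligned}
$$
They satisfy
$$O^+(\emptyset)=O^-(\emptyset),\qquad\text{and}\qquad \langle u_A,u_B\rangle=\pm|T|/m\ \text{ for $(A,B)$ of type } O^\pm(T).\tag{1}$$

### 3.3. Grids

A *grid* is a set $[N]^k$ with $N\ge2$ and $k\ge 1$. We call its elements *nodes*. A *line of direction $j$* is obtained by fixing all coordinates except the $j$-th. We write $\ell_j(z)$ for the line of direction $j$ through the node $z$. Two distinct nodes lie on at most one common line.

**Definition 7 (Grid set)** *Let $\theta(x_1,\dots,x_s)$ be a formula of $M$, where each $x_j$ is a tuple. A grid set for $\theta$ is a set of the form*
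$$\{z\in[N]^s: M\models\theta(g(\ell_1(z)),\dots,g(\ell_s(z)))\},$$
*where $g$ assigns an arbitrary element of $M^{|x_j|}$ to each line of direction $j$. Let $n_\theta(N)$ be the number of such subsets of $[N]^s$.*

**Lemma 8 (after Chernikov and Hempel)** *If $M$ is NIP, then $\log n_\theta(N)=o(N^s)$ as $N\to\infty$, for every formula $\theta(x_1,\dots,x_s)$.*

The proof is in Appendix A.1. The next lemma draws grids in the plane, with the roles of points and lines exchanged. It is proved in Appendix A.2.

**Lemma 9** *Let $K$ be an infinite field, and consider finitely many disjoint grids. One can assign a point $\pi(\ell)\in K^2$ to each line and an affine function $f_z:K\to K$ to each node, so that $\pi(\ell)$ lies on the graph of $f_z$ if and only if $z\in\ell$.*

*For $K=\mathbb R$ this can be done for countably many grids at once. Moreover, $\pi$ can be taken injective, the functions $f_z$ pairwise distinct, and the first coordinate of $\pi(\ell)$ equal to the direction of $\ell$.*

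## 4. Main Result

**Theorem 10** *For every partial class $\mathcal P$ there is a total class $\mathcal P^*$ of finite subsets of a countable domain such that:*

1. *$\mathcal P^*$ is linear.*
2. *$\mathcal P^*$ has margin $1/8$.*
3. *If a formula of an NIP structure represents $\mathcal P^*$, then the same formula represents $\mathcal P$.*
4. *If a formula $\phi(x;y)$ of any structure $M$ represents $\mathcal P$, and $K$ is an infinite field, then*
$$\phi^*(x,\xi,\eta;\,y,\alpha,\beta):=\phi(x;y)\wedge(\eta=\alpha\xi+\beta)$$
*represents $\mathcal P^*$ in the disjoint union of $M$ and $K$.*

**Idea of proof** There are two steps. The first creates a margin. We attach alternating vectors to points and to concepts, and erase every label that the vectors do not confirm with margin $3/4$. A formula of finite VC-dimension is insensitive to most small changes in the attached vectors. Hence we can move from a neutral position to one that confirms the positive labels, and also to one that confirms the negative labels, without changing any truth value. At the neutral position, the formula must then get all labels right.

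The second step removes the undefined labels. Each point becomes a direction in a large grid, and is replaced by a random half of the lines in that direction. A concept may sit at a node only if the surviving directions there are exactly its domain. By Lemma 8, the encodings of the lines in some directions carry too little information to predict which lines survive in the other directions. The encodings must therefore accommodate all concepts at once, at some node where every line survives.

The first step is Lemma 12 and the second is Lemma 14.

**Definition 11 (Margin lift)** *Let $Q$ be a finite partial class on $V$, and let $1\le m\le n$. The partial class $Q[m,n]$ has points $(v,B)\in V\times\binom{[n]}m$. It has a concept $p_A$ for each $p\in Q$ and $A\in\binom{[n]}m$, given by*
$$
p_A(v,B)=\begin{cases}
1&\text{if } p(v)=1\text{ and }\langle u_A,u_B\rangle\ge 3/4,\\
0&\text{if } p(v)=0\text{ and }\langle u_A,u_B\rangle\le -3/4,\\
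*&\text{otherwise.}
\end{cases}
$$

**Lemma 12** *For every finite partial class $Q$ and every $d$ there are $m,n$ such that every formula of VC-dimension at most $d$ that represents $Q[m,n]$ also represents $Q$.*

**Proof** Let $e=|Q|\,|V|$ and $m=4(de+1)$, and take $n$ from Lemma 5. Suppose that $\phi$ has VC-dimension at most $d$ and represents $Q[m,n]$ by tuples $a_{v,B}$ and $b_{p,A}$. Let $F(A,B)\in\{0,1\}^{Q\times V}$ be the matrix whose $(p,v)$ entry is the truth value of $\phi(a_{v,B};b_{p,A})$.

Take $H$ from Lemma 5 and identify it, preserving order, with $[3m]$. Every type $O^\pm(T)$ occurs in $H$, since it involves at most $2m$ elements. Write $F^\pm(T)$ for the value of $F$ on pairs of that type.

*Claim.* For each sign, each $T\subseteq[m-1]$ and each $(p,v)$, the set
$$J=\{t\in[m-1]\setminus T: F^\pm(T\cup\{t\})_{p,v}\ne F^\pm(T)_{p,v}\}$$
has at most $d$ elements.

To prove the claim, we define sets $B^t$ for $t\in J$ and sets $A_I$ for $I\subseteq J$.

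- For the sign $+$, obtain $B^t$ from $\{3,6,\dots,3m\}$ by replacing $3t$ with $3t-1$. For $i\in[m]$, the $i$-th element of $A_I$ is $3i$ if $i\in T$, is $3i-1$ if $i\in I$, and is $3i-2$ otherwise.
- For the sign $-$, obtain $B^t$ by replacing $3t$ with $3t+1$. The first element of $A_I$ is $1$. For $i\in[m-1]$, its $(i+1)$-st element is $3i$ if $i\in T$, is $3i+1$ if $i\in I$, and is $3i+2$ otherwise.

In both cases $(A_I,B^t)$ has type $O^\pm(T\cup\{t\})$ if $t\in I$, and type $O^\pm(T)$ if $t\notin I$. So the truth value of $\phi(a_{v,B^t};b_{p,A_I})$ differs from $F^\pm(T)_{p,v}$ exactly when $t\in I$. As $I$ varies, all $2^{|J|}$ labelings of the tuples $a_{v,B^t}$ occur. Hence $|J|\le d$, which proves the claim.

There are $e$ pairs $(p,v)$. Therefore, as long as $|[m-1]\setminus T|>de$, some element can be added to $T$ without changing the matrix $F^\pm(T)$. Starting from the empty set, we obtain sets $T^+$ and $T^-$ with
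$$F^\pm(T^\pm)=F^\pm(\emptyset),\qquad |T^\pm|\ge m-1-de=3m/4.$$

By (1) and Definition 11, the $(p,v)$ entry of $F^+(T^+)$ is $1$ whenever $p(v)=1$. Likewise, the $(p,v)$ entry of $F^-(T^-)$ is $0$ whenever $p(v)=0$. Both matrices equal $F(A,B)$ for a pair $(A,B)$ in $H$ of type $O^+(\emptyset)=O^-(\emptyset)$. For this pair, the tuples $a_{v,B}$ and $b_{p,A}$ represent $Q$. ■

**Definition 13 (Grid class)** *Let $P$ be a nonempty finite partial class on $[k]$. Let $L$ be a set of lines of a grid $[N]^k$, and let $c:[N]^k\to P$ be any function, written $z\mapsto c_z$. A node $z$ is active if*
$$\{j:\ell_j(z)\in L\}=\operatorname{dom}c_z.$$
*The grid class over $P$ given by $(N,L,c)$ is the total class with domain $L$ whose concepts are the sets*
$$C_z=\{\ell_j(z): c_z(j)=1\},\qquad z\text{ active}.$$

**Lemma 14** *If a formula $\phi$ of an NIP structure $M$ represents every grid class over $P$, then $\phi$ represents $P$.*

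**Proof** For $p\in P$ consider the formula
$$\theta_p\big((x_j)_{j\in\operatorname{dom}p}\big):=\exists y\bigwedge_{j\in\operatorname{dom}p}\phi(x_j;y)^{p(j)}.$$
Suppose that $\phi$ does not represent $P$. Then every choice of tuples $a_1,\dots,a_k$ falsifies some $\theta_p$, and this $p$ has nonempty domain. We will find a grid class that $\phi$ does not represent.

Put $\delta=2^{-k-1}/|P|$ and let $N$ be large. Include each line of $[N]^k$ in $L$ with probability $1/2$, and choose each $c_z$ uniformly from $P$, all independently.

*Full nodes.* Call a node *full* if all $k$ lines through it belong to $L$. The fraction of full nodes is at most $1$ and has expectation $2^{-k}$. So the following event has probability at least $2^{-k-1}$:

(a) There are at least $2^{-k-1}N^k$ full nodes.

*Obstructions.* Fix $p\in P$ with domain $S$ of size $s\ge1$. A *$p$-slice* is a copy of $[N]^s$ obtained by fixing the coordinates outside $S$. A *$p$-obstruction* in a $p$-slice $Z$ is any set of the form
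$$\Big\{z\in Z:\ \ell_j(z)\in L'\text{ for all } j\in S,\ \text{ and }\ M\models\neg\theta_p\big((g(\ell_j(z)))_{j\in S}\big)\Big\},\tag{2}$$
where $L'$ is any set of lines contained in $Z$, and $g$ is any assignment of tuples to the lines contained in $Z$. The family of obstructions does not depend on the random choices. The slice contains $sN^{s-1}$ lines. By Lemma 8, the number of $p$-obstructions in $Z$ is at most
$$2^{sN^{s-1}}\,n_{\neg\theta_p}(N)=2^{o(N^s)}.$$

*Marked nodes.* Call $z$ *$p$-marked* if $c_z=p$ and $\ell_j(z)\notin L$ for all $j\notin S$. This has probability $2^{-(k-s)}/|P|\ge\delta$. A line whose direction is outside $S$ meets $Z$ in at most one node. Hence the nodes of $Z$ are $p$-marked independently of one another.

A fixed subset of $Z$ of size at least $\delta N^s$ therefore contains no $p$-marked node with probability at most $\exp(-\delta^2N^s)$. The union bound over all $p$-slices and their obstructions gives
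$$N^{k-s}\,2^{o(N^s)}\exp(-\delta^2N^s)\longrightarrow0.$$
Since $P$ is finite, the following event has probability tending to $1$:

(b) For every $p$ with nonempty domain, every $p$-obstruction of size at least $\delta N^{|\operatorname{dom}p|}$ contains a $p$-marked node.

*The contradiction.* Fix $(N,L,c)$ satisfying (a) and (b), and suppose that $\phi$ represents the resulting grid class. Let $g(\ell)$ be the tuple that encodes $\ell\in L$, and extend $g$ arbitrarily to the other lines.

At every full node $z$, the tuples $g(\ell_1(z)),\dots,g(\ell_k(z))$ falsify some $\theta_p$. By (a), a single $\theta_p$ is falsified at $\delta N^k$ or more full nodes. With $s=|\operatorname{dom}p|$, some $p$-slice $Z$ contains at least $\delta N^s$ of them. They all belong to the obstruction (2) defined by $g$ and by the lines of $L$ contained in $Z$.

By (b), this obstruction contains a $p$-marked node $z$. Since $z$ is in the obstruction, $\ell_j(z)\in L$ for all $j\in\operatorname{dom}p$. Since $z$ is $p$-marked, $c_z=p$ and no other line through $z$ is in $L$. Thus $z$ is active. The tuple that encodes $C_z$ then witnesses $\theta_p$ at $z$, contradicting (2). ■

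**Proof of Theorem 10** Let $Q$ range over the pieces of $\mathcal P$ with at least one point and one concept, taking one piece of each isomorphism type. For each $Q$ and all $1\le m\le n$, enumerate the points of $Q[m,n]$ and form all grid classes over $Q[m,n]$. Place these countably many classes on pairwise disjoint grids. The domain of $\mathcal P^*$ is the union of their domains, and its concepts are all the sets $C_z$. If one set arises from several nodes, we fix one of them.

The direction of each line $\ell$ in the domain is a point $(v,B)$ of some $Q[m,n]$, and each active node $z$ carries a concept $c_z=p_A$. We use this notation below. The definition of an active node gives
$$z\in\ell\ \Longrightarrow\ p_A(v,B)\text{ is defined and equals }p(v).\tag{3}$$
Moreover, $\ell\in C_z$ exactly when $z\in\ell$ and this common value is $1$.

*Part 1.* A common element of $C_z$ and $C_{z'}$ is a line through both $z$ and $z'$. For $z\ne z'$ there is at most one such line.

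*Part 2.* Consider one of the grids $[N]^k$. Let $\mathbf e_0,\dots,\mathbf e_N$ be orthonormal, and put $w_i=\frac12\mathbf e_0+\frac{\sqrt3}2\mathbf e_i$ for $i\in[N]$. For a node $z$ let $W_z=w_{z_1}\otimes\dots\otimes w_{z_k}$. For a line $\ell$ define $W_\ell$ in the same way, with $\mathbf e_0$ in the free coordinate. These are unit vectors, and
$$\langle W_z,W_\ell\rangle=\tfrac12\cdot4^{-r},$$
where $r$ is the number of fixed coordinates of $\ell$ on which $z$ disagrees with $\ell$. This inner product is $1/2$ if $z\in\ell$, and lies in $[0,1/8]$ otherwise.

Next let $U_A=(\sqrt{4/7},\sqrt{3/7}\,u_A)$. These are also unit vectors, and
$$\langle U_A,U_B\rangle=\frac{4+3\langle u_A,u_B\rangle}{7}\in[0,1].$$
This is at least $25/28$ when $\langle u_A,u_B\rangle\ge3/4$, and at most $1/4$ when $\langle u_A,u_B\rangle\le-3/4$.

Place the tensor products $W\otimes U$ belonging to different grids in mutually orthogonal spaces, and set $\kappa=\langle W_z\otimes U_A,\,W_\ell\otimes U_B\rangle$. By (3) and Definition 11 there are three cases.

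- If $\ell\in C_z$, then $\kappa\ge\frac12\cdot\frac{25}{28}=\frac{25}{56}$.
- If $z\in\ell$ but $\ell\notin C_z$, then $\kappa\le\frac12\cdot\frac14=\frac18$.
- If $z\notin\ell$, which includes the case of different grids, then $\kappa\le\frac18$.

Add one coordinate shared by all grids, and define the unit vectors
$$h_\ell=\Big(\sqrt{7/9}\;W_\ell\otimes U_B,\ \sqrt{2/9}\Big),\qquad h_{C_z}=\Big(\sqrt{7/9}\;W_z\otimes U_A,\ -\sqrt{2/9}\Big).$$
Their inner product is $(7\kappa-2)/9$. It is at least $1/8$ in the first case and at most $-1/8$ in the other two.

*Part 3.* Let $\phi$ be a formula of an NIP structure that represents $\mathcal P^*$, and let $d$ be its VC-dimension. Given a piece $Q$ of $\mathcal P$, take $m,n$ from Lemma 12. Every grid class over $Q[m,n]$ is a piece of $\mathcal P^*$, so $\phi$ represents $Q[m,n]$ by Lemma 14. It then represents $Q$ by Lemma 12.

*Part 4.* A piece of $\mathcal P^*$ involves finitely many grids. Apply Lemma 9 to them, and write $f_z(\xi)=\alpha_z\xi+\beta_z$. For each grid, choose tuples $a_v,b_p$ by which $\phi$ represents the underlying piece $Q$. Encode $\ell$ by $(a_v,\pi(\ell))$ and $C_z$ by $(b_p,\alpha_z,\beta_z)$. Then $\phi^*$ holds exactly when $z\in\ell$ and $\phi(a_v;b_p)$ holds. By (3), this is equivalent to $\ell\in C_z$. ■

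**Corollary 15** *If $M$ is NIP and defines an infinite field, then $\mathcal P$ is representable in $M$ if and only if $\mathcal P^*$ is. Also, $\mathcal P$ is representable in some NIP structure if and only if $\mathcal P^*$ is, and the same holds for stable structures.*

**Proof** Part 3 gives every implication from $\mathcal P^*$ to $\mathcal P$. For the converses use part 4, with the field defined in $M$ for the first statement and with $K=\mathbb C$ for the others. ■

## 5. Applications and Examples

**Corollary 16** *There is a total linear class of margin $1/8$ that is representable in no NIP structure.*

**Proof** Let $\mathcal P$ consist of all subsets of $\mathbb N$. A formula that represents $\mathcal P$ has infinite VC-dimension. By part 3 of Theorem 10, no formula of an NIP structure represents $\mathcal P^*$. ■

**Example 1 (Half-spaces, neural networks and rank problems)** The class in Corollary 16 has infinite sign-rank, since $\langle x,y\rangle>0$ is a formula of the real field in each dimension. No sigmoidal or ReLU network of fixed architecture realizes all its pieces, however the points are encoded as inputs. Indeed, such a network is definable in the real exponential field.

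The class is also not a rank problem of bounded order over any fixed field. In such a problem the label is a fixed function of $\min(\operatorname{rank}(R_x+R_C),r)$, where $r$ is fixed and the matrices $R_x,R_C$ may have any size. On a given piece, pass to the algebraic closure and multiply on both sides by generic matrices. This reduces the size to $r\times r$ and preserves the truncated ranks. So a rank problem is representable in an algebraically closed field. Fixed Boolean combinations of all these rules are excluded too, by taking disjoint unions of structures.

The next corollary shows that order can be indispensable for representing a class whose own membership relation has no order property.

**Corollary 17** *There are a countable set $X\subseteq\mathbb R^2$ and a family of segments, no two on the same line, whose traces on $X$ form a class with the following properties. It is linear, has margin $1/8$ and has sign-rank at most $6$. Every formula of an NIP structure that represents it has the order property. In particular, it is representable in no stable structure.*

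**Proof** Let $\mathcal P$ consist of the initial segments of $\mathbb N$. A formula that represents $\mathcal P$ has the order property. By Theorem 10, it remains to draw $\mathcal P^*$ in the plane and bound its sign-rank.

In each $Q[m,n]$, enumerate the points $(v,B)$ so that $v$ is nondecreasing. This only permutes the coordinates of the grids. Now the directions labeled $1$ by any $p_A$ precede those labeled $0$. Apply the real case of Lemma 9, and let $X$ be the image under $\pi$ of the domain of $\mathcal P^*$.

For an active node $z$, let $j_z$ be the largest direction that $c_z$ labels $1$, with $j_z=0$ if there is none. By (3), $\pi(C_z)$ is the trace on $X$ of the graph of $f_z$ over the interval $[0,j_z+\frac12]$. These segments lie on distinct lines.

On a finite subset of $X$, and for small enough $\varepsilon>0$, the polynomial
$$\varepsilon\big(j_z+\tfrac12-\xi\big)-\big(\eta-f_z(\xi)\big)^2$$
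is positive at the points $(\xi,\eta)$ of the segment and negative at the others. Polynomials of degree at most two in two variables form a space of dimension 6. ■

By Example 1, even a class with both constant margin and constant sign-rank need not be a Boolean combination of boundedly many rank problems of bounded order over a fixed field.

We now return to the questions of Livni and Simon (2013). When a representation exists, the increase in VC-dimension that it forces cannot be bounded.

**Corollary 18** *For every $D$ there is a total linear class of margin $1/8$ that is representable in the complex field, such that every formula of an NIP structure representing it has VC-dimension at least $D$.*

**Proof** Let $\mathcal P$ consist of all subsets of $[D]$. It is represented in $\mathbb C$ by $\bigvee_{i\le D}(x=y_i)$. Apply parts 3 and 4 of Theorem 10. ■

**Example 2 (A maximum class)** A class of VC-dimension 2 is *maximum* if it has $1+n+\binom n2$ traces on every set of $n$ points. We extend the class of Corollary 16 to such a class.

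Order the domain linearly. Add as a new concept every pair that is not contained in a concept, so that each pair $a<b$ lies in exactly one concept. Let $I(a,b)$ be the part of that concept between $a$ and $b$, inclusive. Let $\mathcal D$ consist of the empty set, the singletons and all sets $I(a,b)$. The original concepts are finite, so they belong to $\mathcal D$.

No triple $a<b<c$ is shattered by $\mathcal D$. If the triple lies in a concept, then every member of $\mathcal D$ containing $a$ and $c$ contains $b$. Otherwise no member contains all three points. On a finite set $Y$, the sets $I(a,b)$ with $a,b\in Y$ have distinct traces of size at least two, so $\mathcal D$ is maximum. Neither $\mathcal D$ nor any maximal class containing it is representable in an NIP structure.

## 6. Discussion

Representability in an NIP structure is a sufficient condition for compression, and Theorem 10 shows how far it is from being necessary. Compression to two points and a margin of $1/8$ together leave the representation problem as rich as it is for arbitrary classes. For the same reason, no description of the total problems of constant randomized communication cost can consist only of rules definable in NIP structures.

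The two steps of the proof use different hypotheses. Lemma 12 needs only the VC-dimension of $\phi$. Lemma 14 also needs finite VC-dimension for formulas obtained from $\phi$ by repeated quantification. Some such hypothesis is necessary, since the membership relation of $\mathcal P^*$ represents $\mathcal P^*$ and has VC-dimension at most 2.

Our results are qualitative. The pieces that witness non-representability come from Ramsey's theorem and from Lemma 8, and we have not estimated their size. We have not optimized the constant $1/8$ either, and it would be interesting to find the margin above which every total class is representable in an NIP structure. Finally, part 4 of Theorem 10 uses a field. We do not know whether an analogous equivalence holds for structures without one, such as $(\mathbb Q,<)$ or $(\mathbb R,+,<)$.

## Appendix A.

### A.1. A proof of Lemma 8

We use induction on $s$, for all formulas at once. If $s=1$, the grid has a single line, so $n_\theta(N)\le2$.

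Let $s\ge2$, and let $d$ be the VC-dimension of $\theta(x_1,\dots,x_{s-1};x_s)$. Fix $m\ge1$. For $j<s$, let $\bar x_j=(x_j^1,\dots,x_j^m)$ consist of $m$ copies of $x_j$. For $\sigma\in\{0,1\}^m$ define
$$\theta_\sigma(\bar x_1,\dots,\bar x_{s-1}):=\exists x_s\bigwedge_{t=1}^m\theta(x_1^t,\dots,x_{s-1}^t,x_s)^{\sigma_t}.$$
By induction, $\log n_{\theta_\sigma}(N)=o(N^{s-1})$ for each $\sigma$.

Let $E\subseteq[N]^s$ be the grid set for $\theta$ given by an assignment $g$. Split the range of the last coordinate into $\lfloor N/m\rfloor$ blocks of size $m$ and a remainder of size less than $m$. Consider one block $I=\{i_1,\dots,i_m\}$. To each line $\ell$ of $[N]^{s-1}$ assign the tuple
$$G(\ell)=\big(g(\ell\times\{i_1\}),\dots,g(\ell\times\{i_m\})\big).$$
For $w\in[N]^{s-1}$ let
$$\Sigma(w)=\big\{\sigma: M\models\theta_\sigma\big(G(\ell_1(w)),\dots,G(\ell_{s-1}(w))\big)\big\}.$$
We make three observations.

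1. For each $\sigma$, the set $\{w:\sigma\in\Sigma(w)\}$ is a grid set for $\theta_\sigma$. Hence at most $\prod_\sigma n_{\theta_\sigma}(N)$ functions $\Sigma$ arise as $g$ varies.
2. By the Sauer–Shelah lemma, $|\Sigma(w)|\le(m+1)^d$.
3. The indicator vector of $E$ on $\{w\}\times I$ belongs to $\Sigma(w)$. The witness for $x_s$ is $g(\{w\}\times[N])$.

So we can specify $E$ on $[N]^{s-1}\times I$ by giving $\Sigma$ and one element of each $\Sigma(w)$. We do this for every block, and specify $E$ node by node on the remainder. This gives
$$\log n_\theta(N)\le\frac Nm\Big(\sum_\sigma\log n_{\theta_\sigma}(N)+N^{s-1}d\log(m+1)\Big)+mN^{s-1}.$$
For fixed $m$ it follows that
$$\limsup_{N\to\infty}\frac{\log n_\theta(N)}{N^s}\le\frac{d\log(m+1)}m.$$
Letting $m\to\infty$ proves the lemma. ■

### A.2. A proof of Lemma 9

Choose distinct elements $\lambda_1,\lambda_2,\dots$ of $K$. Give each grid $[N]^k$ its own unknowns $\mu_0$ and $\mu_{i,a}$, for $i\in[k]$ and $a\in[N]$. For a node $z$ of that grid, set
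$$f_z(\xi)=\mu_0+\sum_{i=1}^k\mu_{i,z_i}(\xi-\lambda_i).$$
The value $f_z(\lambda_j)$ does not depend on $z_j$. So for a line $\ell$ of direction $j$ we may define $\pi(\ell)=(\lambda_j,f_z(\lambda_j))$, using any $z\in\ell$. This gives all the required incidences.

Now let $z\in\ell$ and $z'\notin\ell$. Then $f_{z'}(\lambda_j)-f_z(\lambda_j)$ is a nonzero linear form in the unknowns. Indeed, if $z'$ belongs to another grid, the unknown $\mu_0$ of that grid has coefficient $1$. Otherwise $z'_i\ne z_i$ for some $i\ne j$, and $\mu_{i,z'_i}$ has coefficient $\lambda_j-\lambda_i\ne0$. Over an infinite field, finitely many nonzero linear forms can be made nonzero simultaneously. Such a choice of the unknowns creates no further incidences.

For countably many grids and $K=\mathbb R$, take $\lambda_j=j$ and choose the unknowns linearly independent over $\mathbb Q$. All the forms above have integer coefficients, so none of them vanishes. The slopes $\sum_i\mu_{i,z_i}$ are pairwise distinct, and hence so are the functions $f_z$. Finally, $\pi(\ell)$ determines the set of nodes of $\ell$, so $\pi$ is injective. ■
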